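# On Instability of the Stochastic Gradient Regulator for ARMAX Models with Biased or Non-Positive-Real Noise

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The stochastic gradient self-tuning regulator stabilizes every minimum phase ARMAX plant with unit delay if the noise has zero mean and its polynomial is strictly positive real. We show that neither hypothesis can be dropped. Let the driving noise be i.i.d. with finite variance and a continuous distribution. Suppose that it is white with any sufficiently small non-zero mean, or has zero mean and is coloured by any stable polynomial whose real part is negative somewhere on the unit circle. Then there is an open set of stable, minimum phase plants, depending on the noise model, for which the average output power is unbounded. This happens with the correct orders and no reference signal, from an open set of initial estimates, with probability tending to one as the adaptation gain tends to zero. The peaks of the average power have size $\exp(\Theta(\sqrt{\log t}))$. No disturbance with linearly growing energy can produce larger peaks while the feedback gains stay bounded. Conversely, a non-negative real part guarantees stability if the noise mean is zero or is estimated.**

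Keywords: Adaptive control, stochastic gradient, ARMAX models, positive realness, bursting.

## I. INTRODUCTION

Goodwin, Ramadge and Caines [2] proved that a minimum variance regulator tuned by the stochastic gradient (SG) algorithm is globally stable and optimal. Their theorem and its refinements [3]–[5] assume zero-mean noise and a strictly positive real noise polynomial $D$. Ding and Chen [1] questioned whether SG identification and control remain valid when the noise has a non-zero mean or lacks the usual regularity. They proved consistency results for identification, with a constant added to the regressor and positive realness retained. For control, a basic question remains:

> If the noise is biased, or $D$ is not positive real, does the SG regulator lose only optimality, or can it fail to keep the average output power bounded?

Earlier work points both ways. Ljung [6] showed that without positive realness the true parameter can be an unstable equilibrium of the associated differential equation. That obstructs convergence of the estimates but does not make the power unbounded. Egardt [7] destabilized adaptive controllers with specially constructed deterministic disturbances, and Anderson [8] explained bursting under poor excitation. On the other hand, large signals tend to correct the estimates, a mechanism known as self-stabilization [9]. Modified regulators with normalization and projection are mean square stable without positive realness, given prior information on the plant [10], [11]. Recent work on SG excitation conditions [12] and least squares regulators [13] concerns other questions. To our knowledge, the question above has not been decided for the unmodified regulator driven by i.i.d. noise.

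We answer it for scalar minimum phase plants with unit delay.

- An arbitrarily small mean in white noise makes the regulator unstable on suitable third-order plants. For zero-mean noise, every stable $D$ whose real part takes a negative value has the same effect on suitable plants. Both statements hold with high probability for small gains and an open set of initial estimates (Theorem 3).
- For zero-mean noise, $\operatorname{Re}D\ge0$ is necessary and sufficient for stability on all plants from all initial estimates (Corollary 1). Under this condition, the constant regressor of [1] removes the instability caused by a mean (Theorem 1).
- In the unstable examples the average power has peaks of size $\exp(\Theta(\sqrt{\log t}))$. This is the worst possible order for disturbances with linearly growing energy, as long as the feedback gains are bounded (Theorem 2).

The destabilized plants have a pair of zeros close to the unit circle. Adaptation carries a pair of closed-loop poles back and forth across the circle. Every excursion increases the norm of the estimate, which slows adaptation and makes the next excursion more damaging.

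The scale invariance and orthogonality that we use are from [3]. Comparing a linear functional of the estimate with its norm is the perceptron argument [14]. The role of the real part at a dominant frequency is familiar from [6], [15]. The main new steps are an averaging lemma that remains valid in the unstable region and the construction of plants whose averaged motion keeps returning there.

Section II sets up the problem. Section III proves the stability theorem and the growth bound. Section IV derives the averaged closed loop, and Section V proves instability. Sections VI and VII contain examples and conclusions.

## II. THE PROBLEM FORMULATION

Let $z$ be the backward shift, written $z^{-1}$ in [1]. The plant is

$$A(z)y_{t+1}=B(z)u_t+w_{t+1},\qquad w_{t+1}=D(z)v_{t+1}+f,\qquad t\ge0. \tag{1}$$

Here $A(0)=D(0)=1$, the degrees of $A$ and $D$ are at most $p\ge1$, and $\deg B\le q$. The constant $f$ accounts for a noise mean. Initially $y_t=v_t=u_{t-1}=0$ for $t\le0$. A polynomial is *stable* if it has no zeros in $|z|\le1$. Throughout, $B$ and $D$ are stable.

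With $\varphi_t=(y_t,\dots,y_{t-p+1},u_t,\dots,u_{t-q})^{\mathrm T}$ and gain $\mu>0$, the SG regulator is

$$\hat\theta_{t+1}=\hat\theta_t+\mu\frac{\varphi_t}{r_t}y_{t+1},\qquad r_t=r_{t-1}+\|\varphi_t\|^2,\quad r_{-1}=1,\qquad \varphi_t^{\mathrm T}\hat\theta_t=0. \tag{2}$$

The last equation determines $u_t$. It sets the prediction to zero, so the innovation is the output itself. The *extended regulator* has the entry $1$ appended to $\varphi_t$; it is used only in Theorem 1.

We identify a parameter vector with a pair of polynomials $(S,R)$, so that the control law reads $Sy_t+Ru_t=0$. The *feedback gains* are the coefficients of $S$ and $R$ divided by $R(0)$. We assume that $R(0)\ne0$ at all times. For independent noise without atoms, this holds a.s. if it holds initially. The loop is *mean square stable* if $r_t=O(t)$.

We use two noise assumptions. The first corresponds to (A1)–(A3) of [1].

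**(N1)** $\{v_t\}$ is a martingale difference sequence with bounded conditional variances, and $\sum_{i\le t}v_i^2=O(t)$ a.s.

**(N2)** $\{v_t\}$ is i.i.d. and has no atoms, with mean $0$ and variance $1$.

Replacing $\hat\theta_t$ by $\hat\theta_t/\mu$ does not change the signals. A small gain is thus equivalent to a large initial estimate, and all proofs take $\mu=1$.

The letters $c,C$ denote positive constants that may change from line to line, and $x_+=\max(x,0)$. Put

$$K_t=\|\hat\theta_t\|,\qquad \alpha_t=\frac{\|\varphi_t\|^2}{r_t},\qquad Y_t=\sum_{i=1}^ty_i^2,\qquad W_t=1+\sum_{i=1}^tw_i^2 .$$

Each update is orthogonal to the current estimate, so

$$K_{t+1}^2-K_t^2=\|\hat\theta_{t+1}-\hat\theta_t\|^2=\alpha_ty_{t+1}^2/r_t. \tag{3}$$

Equation (1) has the form $y_{t+1}=\varphi_t^{\mathrm T}\theta+w_{t+1}$. This and the stability of $B$ give

$$W_t\le Cr_t,\qquad Y_{t+1}\le C(r_t+W_{t+1}),\qquad r_t\le C(Y_{t+1}+W_{t+1}). \tag{4}$$

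For the extended regulator, $t+1$ must be added to the last bound.

## III. STABILITY AND A BOUND ON THE GROWTH

Constants in this section may depend on the trajectory. Since $2(y-w)y\ge y^2-w^2$ and $K_t$ is non-decreasing, multiplying (2) by $\theta^{\mathrm T}$ and summing yields

$$\sum_{t=m}^n\frac{y_{t+1}^2}{r_t}\le 4\|\theta\|K_{n+1}+\sum_{t=m}^n\frac{w_{t+1}^2}{r_t}. \tag{5}$$

**Lemma 1:** Let $\bar W_t\ge W_{t+1}$ be non-decreasing. Suppose that $r_t\le C_1(Y_{t+1}+\bar W_t)$ and $r_t\le C_1(r_{t-1}+\bar W_t)$ for all $t$, where $C_1\ge1$. Then $r_n\le \bar W_n\exp(C(1+K_{n+1}))$.

*Proof* We may assume $r_n>2C_1\bar W_n$. Let $m$ be the first time at which $r_m>2C_1\bar W_n$. Then $r_m\le C\bar W_n$, and so $Y_{m+1}\le C\bar W_n$ by (4).

For $m\le t\le n$ we have $r_t\le2C_1Y_{t+1}$. For $m<t\le n$ it follows that $r_t\le Cr_{t-1}\le CY_t$. The last sum in (5) is at most $1$. Hence

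$$\log\frac{Y_{n+1}}{Y_{m+1}}\le\sum_{t=m+1}^n\frac{y_{t+1}^2}{Y_t}\le C(1+K_{n+1}).$$

Now use $r_n\le 2C_1Y_{n+1}$. □

**Theorem 1:** Assume (N1) and $\operatorname{Re}D(e^{i\omega})\ge0$ for all $\omega$. Suppose that $f=0$, or that the extended regulator is used. Then, for every gain and initial estimate, $\hat\theta_t$ is bounded and $r_t=O(t)$ a.s.

*Proof* Let $\tilde y_t=y_{t+1}-v_{t+1}$. By (1), $D\tilde y_t=(D-A)y_{t+1}+Bu_t+f=\varphi_t^{\mathrm T}\theta^*$ for a fixed vector $\theta^*$. We claim that

$$\sum_{t=0}^n\frac{\tilde y_t\,D\tilde y_t}{r_t}\ge c\sum_{t=0}^n\frac{\alpha_t\tilde y_t^2}{r_t}. \tag{6}$$

This is clear for $D=1$, so let $d=\deg D\ge1$. By the Fejér–Riesz theorem, $\operatorname{Re}D=|P|^2$ on the circle, where $P$ is a real polynomial of degree $d$ with all its zeros in $0<|z|\le1$. In particular, $P$ and $D$ are coprime.

Every diagonal of the symmetric matrix of the quadratic form $\tilde y_tD\tilde y_t-(P\tilde y_t)^2$ sums to zero. Therefore

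$$\tilde y_tD\tilde y_t=(P\tilde y_t)^2+Q_t-Q_{t-1},$$

where $Q_t$ is a fixed quadratic form in $\tilde y_t,\dots,\tilde y_{t-d+1}$.

This form is positive definite. Indeed, continue any $d$ initial values by the recursion $D\tilde y=0$ and sum the identity. The initial value of the form equals $\sum(P\tilde y_t)^2$. By coprimeness, this vanishes only for zero initial values.

Since $P(0)\ne0$, we obtain $\tilde y_t^2\le C((P\tilde y_t)^2+Q_{t-1})$. Summation by parts, with $1/r_{t-1}-1/r_t\ge\alpha_t/r_t$, now proves (6).

Because $\sum\|\varphi_t\|^2/r_t^2\le1$, both $\sum\varphi_tv_{t+1}/r_t$ and $\sum\alpha_tv_{t+1}^2/r_t$ converge a.s. The left side of (6) is thus $\theta^{*\mathrm T}\hat\theta_{n+1}+O(1)$. From (3) and (6), $K_{n+1}^2\le C(1+K_{n+1})$, so $K_t$ is bounded.

Suppose that $r_t/(r_{t-1}+t+1)\to\infty$ along a subsequence. All entries of $\varphi_t$ except $u_t$ have squares $O(r_{t-1}+t+1)$. Hence $u_t^2/r_t\to1$ and $\alpha_ty_{t+1}^2/r_t\to B(0)^2>0$. This contradicts (3) and the boundedness of $K_t$. Lemma 1 therefore applies with $\bar W_t=C(t+1)$. □

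The next bound needs no statistical assumption.

**Theorem 2:** Let $\{w_t\}$ be any sequence with $W_{t+1}=O(W_t)$. On every trajectory of (2) with bounded feedback gains,

$$K_t\le C\sqrt{\log 2W_t},\qquad r_t\le W_t\exp\big(C\sqrt{\log 2W_t}\big).$$

In particular, $r_t/t\le\exp(C\sqrt{\log t})$ for large $t$ if $W_t\asymp t$.

*Proof* By (4), $r_t\ge cW_{t+1}$, so $\sum_{t\le n}w_{t+1}^2/r_t\le C\log W_{n+1}$. Then (3) and (5) give $K_{n+1}^2\le C(1+K_{n+1}+\log W_{n+1})$, which is the first bound. Bounded feedback gains and (4) imply

$$r_t\le C(r_{t-1}+W_t). \tag{7}$$

Apply Lemma 1 with $\bar W_t=W_{t+1}$. □

## IV. THE AVERAGED CLOSED LOOP

From now on, (N2) holds.

### A. Averaging across the stability boundary

Let

$$x_t=(y_t,\dots,y_{t-p+1},\,u_{t-1},\dots,u_{t-q},\,v_t,\dots,v_{t-p+1},\,1)^{\mathrm T}.$$

If the controller $\vartheta=(S,R)$ is applied at time $t$, then

$$\varphi_t=\Phi x_t,\qquad y_{t+1}=\Psi x_t+v_{t+1},\qquad x_{t+1}=Fx_t+gv_{t+1}.$$

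The vector $g$ is constant, and $\Phi,\Psi,F$ depend continuously on the direction of $\vartheta$ when $R(0)\neq0$. The determinant of the two loop equations is $\chi=AR+zBS$. Apart from the eigenvalue $1$ of the constant coordinate, the non-zero eigenvalues of $F$ are the reciprocals of the zeros of $\chi$.

Call $\vartheta$ *admissible* if $R(0)\ne0$, the polynomial $\chi$ has simple non-real zeros $z_1,\bar z_1$ with $S(z_1)D(z_1)\ne0$, and its other zeros lie in $|z|>1$. The undisturbed loop then has the complex solution

$$u_t=z_1^{-t},\qquad \varphi_t=\phi\,z_1^{-t},\qquad y_{t+1}=\psi\,z_1^{-t},$$

which defines $\phi$ and $\psi$.

Given $\varepsilon>0$, there are constants and a sequence $\varepsilon_t\to0$, independent of $\hat\theta_0$, such that with probability at least $1-\varepsilon$, for all $t\ge1$,

$$\Big|\sum_{i\le t}v_i^2-t\Big|\le\varepsilon_tt,\qquad ct\le W_t\le Ct,\qquad \Big\|\sum_{i\le t}x_iv_{i+1}\Big\|\le C\Big(\sum_{i\le t}\|x_i\|^2\Big)^{3/4}. \tag{8}$$

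The first two statements follow from the strong law and Egorov's theorem. For the third, the martingale with increments $x_iv_{i+1}/(\sum_{j\le i}\|x_j\|^2)^{3/4}$ has second moment at most $3$. Doob's inequality and summation by parts give the bound.

A run satisfying (8) is called *good*. On a good run, (4) gives

$$r_t\ge ct,\qquad Y_{t+1}+\sum_{i\le t}\|x_i\|^2\le Cr_t. \tag{9}$$

Define $\gamma_t=r_t^{-1}\sum_{i\le t}\varphi_iy_{i+1}$ and $\gamma_{-1}=0$. By (9), $\|\gamma_t\|\le C$. Since $\varphi_ty_{t+1}/r_t=\gamma_t-(1-\alpha_t)\gamma_{t-1}$, we have the exact identity

$$\hat\theta_n-\hat\theta_m=\sum_{t=m}^{n-1}\alpha_t\gamma_{t-1}+\gamma_{n-1}-\gamma_{m-1}. \tag{10}$$

Let $\vartheta_t$ be the radial projection of $\hat\theta_t$ onto a fixed sphere centred at the origin. Let $\mathcal U$ be a compact set of admissible points on this sphere.

**Lemma 2:** Consider a sequence of good runs and times $t$ for which $K_0\to\infty$, $t\to\infty$, $\vartheta_i\in\mathcal U$ for $i\le t$, and $(\vartheta_t,\gamma_t,\alpha_t)\to(\vartheta,\gamma,\alpha)$. Let $z_1,\phi,\psi$ correspond to $\vartheta$.

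(i) If $|z_1|>1$, then $\gamma=\mathrm E[\varphi_ty_{t+1}]/\mathrm E\|\varphi_t\|^2$, computed in the stationary loop with the fixed controller $\vartheta$.

(ii) If $|z_1|\le1$, then for some complex $\beta$ with $|\beta|\le(1-|z_1|^2)/|1-z_1^2|$,

$$\gamma=\frac{\operatorname{Re}(\bar\phi\psi+\beta\phi\psi)}{\operatorname{Re}(\|\phi\|^2+\beta\phi^{\mathrm T}\phi)}.$$

(iii) If $|z_1|<1$, then $\alpha>0$.

*Proof* Evaluate $F,\Phi,\Psi$ at $\vartheta$. By (10),

$$\|\vartheta_i-\vartheta_t\|\le C(1+\log(r_t/r_i))/K_0 .$$

For any $\epsilon>0$, this tends to zero uniformly over the indices with $r_i\ge\epsilon r_t$. By (9), the other indices contribute at most $C\epsilon r_t$ to $\sum\|x_i\|^2$. Consequently

$$\sum_{i\le t}\|(F(\vartheta_i)-F)x_i\|^2=o(r_t),$$

and the same holds for $\Phi$ and $\Psi$.

Pass to a subsequence on which

$$r_t^{-1}\sum_{i\le t}x_ix_i^{\mathrm T}\to M,\qquad t/r_t\to\nu,\qquad x_{t-j}/\sqrt{r_t}\to\xi_j\quad(j\ge0).$$

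The state equation and (8) give

$$M=F(M-\xi_0\xi_0^{\mathrm T})F^{\mathrm T}+\nu gg^{\mathrm T},\qquad \xi_j=F\xi_{j+1},$$

$$\gamma=\Phi M\Psi^{\mathrm T},\qquad \operatorname{tr}\Phi M\Phi^{\mathrm T}=1.$$

The last diagonal entry of $M$ is $\nu$. The matrix $M'=M-\sum_j\xi_j\xi_j^{\mathrm T}$ is positive semidefinite and satisfies

$$M'=FM'F^{\mathrm T}+\nu gg^{\mathrm T}. \tag{11}$$

The sequence $\xi_j$ is a square summable backward orbit of $F$, so it lies in the strictly unstable subspace. It vanishes if $|z_1|\ge1$. Otherwise $\xi_j=\operatorname{Re}(\lambda z_1^je)$ for some $\lambda\in\mathbb C$, where $e$ is the eigenvector with $\Phi e=\phi$ and $\Psi e=\psi$.

If $|z_1|>1$, then $M=M'$. Equation (11) and the last diagonal entry determine $M$ uniquely as $\nu$ times the stationary second moment of $x_t$. This proves (i).

Let $|z_1|\le1$, and let $\ell^*$ be the left eigenvector of $F$ for $1/z_1$. The transfer function $-SD/\chi$ from $v$ to $u$ has a pole at $z_1$, so $\ell^*g\ne0$. From (11),

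$$(1-|z_1|^{-2})\,\ell^*M'\ell=\nu|\ell^*g|^2 .$$

This forces $\nu=0$. The last row and column of $M'$ therefore vanish, and iterating (11) shows that $M'$ has no stable component. Hence $M'=\operatorname{Re}(m_1ee^*+m_2ee^{\mathrm T})$ with $m_1$ real.

Since $z_1^2\ne1$, equation (11) gives $m_2=0$. It also gives $m_1=0$ unless $|z_1|=1$. This proves (ii) when $|z_1|=1$. When $|z_1|<1$,

$$M=\sum_j\xi_j\xi_j^{\mathrm T}=\frac12\operatorname{Re}\Big(\frac{|\lambda|^2ee^*}{1-|z_1|^2}+\frac{\lambda^2ee^{\mathrm T}}{1-z_1^2}\Big),$$

which proves (ii) in that case too. Here $\lambda\ne0$ because $M\neq 0$. The vector $\Phi\xi_0$ has the entries $\operatorname{Re}\lambda$ and $\operatorname{Re}(\lambda z_1)$, which cannot both vanish. Thus $\alpha=\|\Phi\xi_0\|^2>0$. □

### B. A family of resonant plants

Fix $\omega\in(0,\pi)$, $a>0$ and a polynomial $\Pi$. For small $\kappa>0$, set

$$z_0=e^{i\omega},\qquad R_0=1-2z\cos\omega+z^2,\qquad S_1=(1+z)/10,$$

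$$R^\circ(z)=R_0(e^{-a\kappa^2}z),\qquad S^\circ=\Pi R^\circ+\kappa S_1,\qquad \theta^\circ=(S^\circ,R^\circ),$$

$$A^\circ=H-zB_1S^\circ,\qquad B^\circ=B_1R^\circ. \tag{12}$$

The controller $\theta^\circ$ applied to the plant $(A^\circ,B^\circ)$ produces the stationary output $y^\circ=H^{-1}w$. There are two choices of the remaining data.

*Case I (biased white noise).* Let $D=1$, $\kappa=f^2$, $p=q=3$, $\omega=\pi/3$ and $\Pi=1/4$. Choose $H=1+h_1z+\dots+h_4z^4$ so that the moments $\rho_j=\mathrm E[y^\circ_ty^\circ_{t+j}]$ vanish for $1\le j\le4$.

These moments are smooth in $(h_1,\dots,h_4,\kappa)$, with linear part $\kappa-h_j$. The implicit function theorem therefore gives a solution $h_j=\kappa+O(\kappa^2)$. Since $1/H=2-H+O(\kappa^2)$ on $|z|\le2$,

$$\rho_1=\dots=\rho_4=0,\qquad \rho_j=\kappa/H(1)^2+O(\kappa^22^{-j})\quad(j\ge5). \tag{13}$$

Take $B_1=1+4h_4e^{2a\kappa^2}z$, which cancels the $z^4$ term of $A^\circ$.

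*Case II (coloured noise).* Let $f=0$, $H=D$, $B_1=1$ and $\Pi=\sigma(1+z)^k$, with $\sigma>0$ and $k\ge\deg D$. Take $p=k+3$ and $q=2$.

In both cases we allow any plant whose coefficients are within $\kappa^3$ of those in (12). For small $\kappa$, it has $\deg A=p$, $\deg B=q$ and $B$ stable. As $\kappa\to0$,

$$A\to D-z\Pi R_0,\qquad \theta^\circ\to\theta_0:=(\Pi R_0,R_0).$$

Let $\varphi^0_t$ be the regressor formed from $y=v$ and $u=-\Pi v$. Let $\phi_0=(0,\dots,0,1,z_0,\dots,z_0^q)^{\mathrm T}$. Define

$$N_0=\mathrm E[\varphi^0_t(D^{-1}\varphi^0_t)^{\mathrm T}],\qquad N_1=\operatorname{Re}\frac{\bar\phi_0\phi_0^{\mathrm T}}{D(z_0)},\qquad c_0=\frac{|S_1(z_0)|^2}{4\sin^2\omega},$$

$$\mathbf n=-\operatorname{Re}\frac{\phi_0}{z_0R_0'(z_0)},\qquad h(\delta)=a+\mathbf n^{\mathrm T}\delta .$$

Put $\mathbf b=\frac1{10}(0,0,0,1,2,1,-1)^{\mathrm T}$ in Case I and $\mathbf b=0$ in Case II. The limiting vector field is

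$$G(\delta)=\frac{-c_0N_1\delta+h(\delta)_+(\mathbf b-N_0\delta)}{c_0(q+1)+h(\delta)_+\mathrm E\|\varphi^0_t\|^2}. \tag{14}$$

**Lemma 3:** Fix $C_0$. For small $\kappa$, every $\vartheta=\theta^\circ+\kappa^2\delta$ with $\|\delta\|\le C_0$ is admissible. Moreover, each vector $\gamma$ given by Lemma 2(i) or (ii) satisfies

$$\log|z_1|=\kappa^2(h(\delta)+o(1)),\qquad \gamma=\kappa^2(G(\delta)+o(1)).$$

The errors tend to zero with $\kappa$, uniformly in $\delta$ and the allowed plants.

*Proof* Polynomial error terms are understood coefficientwise. With $\delta=(\tilde S,\tilde R)$,

$$\chi=HR^\circ+\kappa^2(A\tilde R+zB\tilde S)+O(\kappa^3).$$

This tends to $DR_0$. Also $A(z_0)\to D(z_0)$ and $B(z_0)\to0$. The simple zero near $z_0$ is therefore

$$z_1=e^{a\kappa^2}z_0-\kappa^2\tilde R(z_0)/R_0'(z_0)+o(\kappa^2).$$

The zeros other than $z_1,\bar z_1$ stay away from the closed unit disc, and $S(z_1)=\kappa S_1(z_0)+O(\kappa^2)\neq0$. This proves admissibility and shows that $h_\kappa:=\kappa^{-2}\log|z_1|=h(\delta)+o(1)$.

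By (12), the plant equation is

$$Hy_{t+1}=B_1\varphi_t^{\mathrm T}\theta^\circ+\kappa^3\varphi_t^{\mathrm T}\delta'+w_{t+1},$$

where the bounded vector $\delta'$ represents the perturbation of the plant. Since $\varphi_t^{\mathrm T}\vartheta=0$,

$$Hy_{t+1}=-\kappa^2B_1\varphi_t^{\mathrm T}\delta+\kappa^3\varphi_t^{\mathrm T}\delta'+w_{t+1}. \tag{15}$$

Suppose first that $h_\kappa\le0$. Applying (15) to the undisturbed solution gives $\psi=O(\kappa^2)\|\phi\|$. Hence $\phi\to\phi_0$ and $\kappa^{-2}\psi=-\phi_0^{\mathrm T}\delta/D(z_0)+o(1)$. As $\beta=O(\kappa^2)$, we get $\kappa^{-2}\gamma=-N_1\delta/(q+1)+o(1)$, which agrees with (14).

Now let $h_\kappa>0$. In the stationary loop, $y=(RH/\chi)y^\circ$ and $u=-(SH/\chi)y^\circ$. Put $\chi_1=(1-z/z_1)(1-z/\bar z_1)$. Then $\chi_1=R^\circ+O(\kappa^2)$ and $\chi/\chi_1=H+O(\kappa^2)$. It follows that

$$\frac{RH}{\chi}=1+\frac{O(\kappa^2)}{\chi},\qquad \frac{SH}{\chi}=\Pi+\frac{\kappa S_1}{\chi_1}+\frac{O(\kappa^2)}{\chi}.$$

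Write accordingly $\varphi=\varphi^{\rm b}+\varphi^{\rm r}+\varphi^{\rm e}$. The broadband part $\varphi^{\rm b}$ is formed from the pair $(y^\circ,-\Pi y^\circ)$, and the resonant part $\varphi^{\rm r}$ from $(0,u^{\rm r})$, where $u^{\rm r}=-\kappa(S_1/\chi_1)y^\circ$. The spectral density of $y^\circ$ tends uniformly to $1$, and its mean tends to zero. The three parts behave as follows.

- The broadband part tends to $\varphi^0$ in mean square.
- The Taylor coefficients of $1/\chi$ are $O(|z_1|^{-j})$. Thus $h_\kappa\mathrm E\|\varphi^{\rm e}_t\|^2=O(\kappa^2)$.
- The Taylor coefficients of $S_1/\chi_1$ are $\operatorname{Re}(\lambda z_1^{-j})$, where $|\lambda|\to|S_1(z_0)|/\sin\omega$. Their squares sum to $|\lambda|^2/(4\kappa^2h_\kappa)+O(1)$. Away from $\pm\omega$, the spectral density of $u^{\rm r}$ is $O(\kappa^2)$. The spectral measure of $\sqrt{h_\kappa}\,u^{\rm r}$ therefore tends to two atoms of mass $c_0/2$ at $\pm\omega$.

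Cross moments between $\varphi^{\rm b}$ and $\sqrt{h_\kappa}\varphi^{\rm r}$ tend to zero, also after stable filtering. This follows from the Cauchy–Schwarz inequality, applied separately near and away from $\pm\omega$. Hence

$$h_\kappa\mathrm E\|\varphi_t\|^2=c_0(q+1)+h_\kappa\mathrm E\|\varphi^0_t\|^2+o(1),$$

$$h_\kappa\mathrm E[\varphi_t((B_1/H)\varphi_t)^{\mathrm T}]=c_0N_1+h_\kappa N_0+o(1).$$

In view of (15), it remains to show that $\mathrm E[\varphi_ty^\circ_{t+1}]=\kappa^2(\mathbf b+o(1))$. In Case II, $y^\circ=v$ and this expectation is zero.

In Case I, $\varphi^{\rm b}$ contributes zero by (13). For a stable filter $Q=\sum Q_iz^i$ and $0\le j\le3$, equation (13) gives

$$\mathrm E[(Qy^\circ)_{t-j}\,y^\circ_{t+1}]=\frac{\kappa}{H(1)^2}\Big(Q(1)-\sum_{i<4-j}Q_i\Big)+O\big(\kappa^2\sup_i|Q_i|\big).$$

So $\varphi^{\rm e}$ contributes $O(\kappa^3)$. Finally,

$$S_1/R_0=\tfrac1{10}(1+2z+z^2-z^3-\cdots),\qquad S_1(1)/R_0(1)=\tfrac2{10}.$$

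Substituting $Q=-\kappa S_1/\chi_1$ shows that $\varphi^{\rm r}$ contributes $\kappa^2(\mathbf b+o(1))$. □

## V. INSTABILITY OF THE SG REGULATOR

Let $\mathcal V=\theta_0^\perp$. We have $\phi_0^{\mathrm T}\theta_0=0$ and $\varphi_t^{0\mathrm T}\theta_0=0$. Let $\mathcal P\subset\mathcal V$ be the plane spanned by $\operatorname{Re}\phi_0$ and $\operatorname{Im}\phi_0$. It contains $\mathbf n$ and $\mathbf b$. Let $\mathcal Q$ be its orthogonal complement in $\mathcal V$. The functions $G$ and $h$ depend only on the orthogonal projection of their argument onto $\mathcal V$, and $G$ is a locally Lipschitz vector field on $\mathcal V$.

Call a non-empty compact set $\mathcal R\subset\mathcal V$ a *trap* if there is a time $T>0$ with the following property. Every solution starting in $\mathcal R$ visits both $\{h>0\}$ and $\{h<0\}$ during $[0,T]$, and lies in the interior of $\mathcal R$ at time $T$.

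The valid times $T$ form an open set closed under addition, so they include all large times. Multiplying the field by a positive locally Lipschitz function therefore preserves traps. We may thus replace $G$ by

$$\dot Z=-N_1Z+c_0^{-1}h(Z)_+(\mathbf b-N_0Z). \tag{16}$$

**Lemma 4:** In Case I, $G$ has a trap if $a$ is small enough. In Case II, if $\operatorname{Re}D$ is negative somewhere on the circle, then $k,\sigma,\omega,a$ can be chosen so that $G$ has a trap. In both cases the choices can be made with $D-z\Pi R_0$ stable.

*Proof* **Case I.** The polynomial $1-z(1-z+z^2)/4$ is stable, and $c_0=1/100$. In the last four coordinates, $\mathcal P$ has the orthogonal basis

$$e'=(1,\tfrac12,-\tfrac12,-1),\qquad e''=(0,1,1,0).$$

Direct calculation gives

$$N_1e'=\tfrac52e',\qquad N_1e''=\tfrac32e'',\qquad \mathbf n=\tfrac12e'-\tfrac14e'',\qquad 100\,\mathbf b=10e'+15e''.$$

Write $Z=a(X+s)$, with $X=X_1e'+X_2e''$ and $s\in\mathcal Q$. Put $x=h/a=1+\frac54X_1-\frac12X_2$. On bounded sets, (16) becomes

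$$\dot X_1=-\tfrac52X_1+10x_++O(a),\qquad \dot X_2=-\tfrac32X_2+15x_++O(a),$$

$$\tfrac12\tfrac{d}{d\tau}\|s\|^2=-100a\,x_+\,s^{\mathrm T}N_0(s+X). \tag{17}$$

First omit the $O(a)$ terms. The pair $(x,\dot x)$ is a continuous coordinate system on $\mathcal P$, and

$$\ddot x-\dot x+\tfrac{15}4(x-1)=0\quad(x>0),\qquad \ddot x+4\dot x+\tfrac{15}4(x-1)=0\quad(x<0). \tag{18}$$

The first equation is an expanding focus about $(1,0)$, so every non-constant orbit enters $x<0$. The second has characteristic roots $-3/2$ and $-5/2$ and drives $x$ towards $1$, so the orbit returns.

During an excursion into $x<0$, the quantity $\dot x+\frac32(x-1)$ keeps its sign, and it is negative on entry. The excursion therefore ends on the segment $\{x=0,\ 0\le\dot x\le\frac32\}$.

These passage times are bounded on compact sets that omit the equilibrium. The forward orbits of the segment thus fill a compact set that omits the equilibrium. Any compact neighbourhood $\mathcal R_0$ of this set that also omits the equilibrium is a trap for (18).

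The matrix $N_0$ is symmetric and positive semidefinite, with kernel $\{\tilde S=\tilde R/4\}$. A vector in this kernel has $\deg\tilde R\le2$. If it is orthogonal to $\mathcal P$, then $\tilde R(z_0)=0$, so it is a multiple of $\theta_0$. Hence $N_0$ is positive definite on $\mathcal Q$.

Choose $\bar s$ so large that $s^{\mathrm T}N_0(s+X)>0$ whenever $\|s\|\ge\bar s/2$ and $X$ is within distance $1$ of the planar orbits from $\mathcal R_0$. By (17), the ball $\|s\|\le\bar s$ is then preserved. An orbit that visits $x>0$ is strictly inside this ball afterwards. For small $a$, continuous dependence shows that $\mathcal R_0\times\{\|s\|\le\bar s\}$ is a trap in the scaled coordinates.

**Case II.** Since $D(\pm1)>0$, the set $\{\omega:\operatorname{Re}D(e^{i\omega})<0\}$ has a boundary point $\omega_*\in(0,\pi)$. Let $\omega$ approach $\omega_*$ from within this set, and write

$$1/D(z_0)=-\eta+i\eta'.$$

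Then $\eta\downarrow0$, while $\eta'$ has a non-zero limit. We have $-N_1=J+\eta\Sigma$, where

$$J=\eta'\operatorname{Im}(\bar\phi_0\phi_0^{\mathrm T}),\qquad \Sigma=\operatorname{Re}(\bar\phi_0\phi_0^{\mathrm T}).$$

Both matrices vanish on $\mathcal Q$ and have range $\mathcal P$. The skew matrix $J$ generates a rotation whose speed has a non-zero limit, and $\operatorname{tr}\Sigma=3$.

Take $a=\eta^2$ and $Z=\eta\hat Z$. Equation (16) becomes

$$\dot{\hat Z}=J\hat Z+\eta\big[\Sigma\hat Z-c_0^{-1}(\eta+\mathbf n^{\mathrm T}\hat Z)_+N_0\hat Z\big].$$

Choose orthonormal bases of $\mathcal P$ and $\mathcal Q$ that are continuous in $\omega$. Denote the basis of $\mathcal P$ by $e_1=\mathbf n/\|\mathbf n\|$ and $e_2$, and write

$$\hat Z=\varrho(e_1\cos\upsilon+e_2\sin\upsilon)+s,\qquad s\in\mathcal Q.$$

We use first-order averaging [16, Ch. 2] in the following form. Suppose that $\dot\xi=\eta\,\mathcal G(\xi,\upsilon)+o(\eta)$ and $\dot\upsilon=\Omega+o(1)$ uniformly on a compact region, where $\Omega\ne0$ and $\mathcal G$ is Lipschitz and periodic in $\upsilon$. Then $\xi$ stays within $o(1)$ of the solution of the averaged equation on $[0,1/\eta]$, provided that solution stays in the interior of the region.

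Let $N_{11},N_{22},N_{1s},N_{s1},N_{ss}$ be the corresponding blocks of $N_0$, evaluated at $\omega_*$. The averages of $(\cos\upsilon)_+$ multiplied by $1$, $\cos\upsilon$, $\cos^2\upsilon$ and $\sin^2\upsilon$ are $\frac1\pi$, $\frac14$, $\frac2{3\pi}$ and $\frac1{3\pi}$. Terms odd in $\sin\upsilon$ average to zero. The averaged equation is therefore

$$\frac{d}{d\tau}\begin{pmatrix}\varrho\\ s\end{pmatrix}=\eta\varrho\left[\begin{pmatrix}3/2\\0\end{pmatrix}-\frac{\|\mathbf n\|}{c_0}\bar N\begin{pmatrix}\varrho\\ s\end{pmatrix}\right],\qquad \bar N=\begin{pmatrix}\frac{2N_{11}+N_{22}}{3\pi}&\frac14N_{1s}\\ \frac14N_{s1}&\frac1\pi N_{ss}\end{pmatrix}. \tag{19}$$

We now choose $k$ and $\sigma$. Let $L(\tilde S,\tilde R)=\tilde S-\Pi\tilde R\in\mathbb R^p$. Then $N_0=L^{\mathrm T}\Lambda L$, where $\Lambda$ is the $p\times p$ lower triangular Toeplitz matrix of $1/D$. Its diagonal entries are $1$. Regarding $e_j$ as a non-zero polynomial of degree at most two,

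$$N_{jj}=\frac{\sigma^2}{2\pi}\int_{|z|=1}|1+z|^{2k}|e_j(z)|^2\operatorname{Re}\frac1{D(z)}\,|dz|,\qquad j=1,2.$$

The weight $|1+z|^{2k}$ concentrates exponentially near $z=1$, where $\operatorname{Re}(1/D)>0$. Fix $k$ so that $N_{11}$ and $N_{22}$ are positive.

As $\sigma\to0$, the space $\mathcal Q$ tends to the space of $\tilde S$ coordinates. Thus $L|_{\mathcal Q}$ tends to an isometry onto $\mathbb R^p$, and the eigenvalues of $N_{ss}$ tend to $1$. Invertibility of $L|_{\mathcal Q}$ gives $N_{1s}N_{ss}^{-1}N_{s1}=N_{11}$. The Schur complement of the lower block of $\bar N$ is therefore

$$\Delta=\Big(\frac2{3\pi}-\frac\pi{16}\Big)N_{11}+\frac{N_{22}}{3\pi}.$$

It is positive because $3\pi^2<32$.

For small $\sigma$, the matrix $\bar N$ has $p$ eigenvalues near $1/\pi$ and one real eigenvalue near zero. The latter is positive, since $\det\bar N=\Delta\det(N_{ss}/\pi)>0$. Fix such a $\sigma$, small enough also for $D-z\Pi R_0$ to be stable for all $\omega$.

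Equation (19) now has an exponentially stable equilibrium with $\varrho=3c_0/(2\|\mathbf n\|\Delta)>0$. Take a small Lyapunov ellipsoid $\mathcal E\subset\{\varrho>0\}$ around it. For small $\eta$, averaging shows that the set $\{(\varrho,s)\in\mathcal E\}$ is mapped into its interior at time $1/\eta$. During this time $\upsilon$ completes a turn, and $h=\eta(\eta+\|\mathbf n\|\varrho\cos\upsilon)$ takes both signs. This set is a trap. □

**Theorem 3:** Assume (N2) and one of the following.

(a) $D=1$ and $0<|f|<f_0$, where $f_0>0$ is an absolute constant.

(b) $f=0$, and $D$ is a stable polynomial with $\operatorname{Re}D(e^{i\omega})<0$ for some $\omega$.

Then there are orders $p\ge\deg D$ and $q$, a non-empty open set of plants with stable $A,B$ of exactly these degrees, and a non-empty open set $\Theta$ of initial estimates with the following property. For each such plant and each $\varepsilon>0$, there is $\mu_0>0$ such that, whenever $0<\mu\le\mu_0$ and $\hat\theta_0\in\Theta$, the regulator (2) satisfies

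$$0<\limsup_{t\to\infty}\frac{1}{\sqrt{\log t}}\log\Big(\frac1t\sum_{i=1}^ty_i^2\Big)<\infty \tag{20}$$

on an event of probability at least $1-\varepsilon$. On this event the feedback gains are bounded and $\|\hat\theta_t\|\asymp\sqrt{\log t}$. One can take $p=q=3$ in (a), and $q=2$ in (b).

*Proof* We first show that the recursion remains near the trap, and then estimate the size of its bursts.

*Step 1: choice of constants.* Use Case I for (a) and Case II for (b). Let $\mathcal R$ be a trap for $G$, with time $T$. By compactness there is $c_*>0$ such that every solution from $\mathcal R$ reaches both $h\ge4c_*$ and $h\le-4c_*$ during $[0,T]$. Choose $C_0$ so that these solutions stay in the ball of radius $C_0-3$ up to time $T+1$. Put

$$\vartheta_t=\|\theta^\circ\|\hat\theta_t/K_t,\qquad \mathcal U=\{\vartheta:\|\vartheta\|=\|\theta^\circ\|,\ \|\vartheta-\theta^\circ\|\le C_0\kappa^2\}.$$

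Let $Z_t$ be the orthogonal projection of $\kappa^{-2}(\vartheta_t-\theta^\circ)$ onto $\mathcal V$. On $\mathcal U$, the discarded component tends uniformly to zero with $\kappa$. For small $\kappa$, this projection is a coordinate chart covering the ball of radius $C_0-1$.

Let $\Theta$ consist of the $\hat\theta_0$ with $\frac12\|\theta^\circ\|<K_0<2\|\theta^\circ\|$, $\vartheta_0\in\mathcal U$ and $Z_0\in\operatorname{int}\mathcal R$. After rescaling to $\mu=1$, the limit $\mu\to0$ becomes $K_0\to\infty$.

Fix a small $\epsilon>0$, to be specified in Step 2 in terms of $G$, $\mathcal R$ and $T$. Then fix $\kappa$ so small that $A$ is stable and the errors in Lemma 3 are less than $\min(\epsilon,c_*)/2$. Every sufficiently small $\kappa$ is allowed, which defines $f_0$ in (a). From here on, constants may depend on $\kappa$, the plant and $\varepsilon$.

We work on good runs, which have probability at least $1-\varepsilon$. There is $t_0$ such that

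$$\|\kappa^{-2}\gamma_t-G(Z_t)\|\le\epsilon,\qquad\text{and}\qquad \alpha_t\ge c\ \text{ if }\ h(Z_t)\le-c_*, \tag{21}$$

provided $K_0\ge t_0$, $t\ge t_0$ and $\vartheta_i\in\mathcal U$ for $i\le t$. Otherwise a convergent subsequence of counterexamples would contradict Lemmas 2 and 3.

*Step 2: the recursion follows the trap.* Introduce the clock

$$\tau_n=\|\theta^\circ\|\sum_{t<n}\frac{\alpha_t}{K_t}.$$

By (3) and (9),

$$K_n^2-K_m^2\le C\sum_{t=m}^{n-1}\alpha_t. \tag{22}$$

Since $r_t\to\infty$, we have $\sum\alpha_t=\infty$. Together with (22), this implies $\tau_n\to\infty$.

If $0\le\tau_n-\tau_m\le T+1$, the sum in (22) is at most $CK_n$, and so $K_n-K_m\le C$. Dividing (10) by $K_m$ gives

$$\vartheta_n-\vartheta_m=\sum_{t=m}^{n-1}(\tau_{t+1}-\tau_t)\gamma_{t-1}+O(1/K_0).$$

Single steps of $Z_t$ and $\tau_t$ are $O(1/K_0)$. So is the total contribution of the first $t_0+1$ steps. Up to the first exit from $\mathcal U$, (21) therefore yields

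$$\Big\|Z_n-Z_m-\sum_{t=m}^{n-1}(\tau_{t+1}-\tau_t)G(Z_t)\Big\|\le(T+1)\epsilon+O(1/K_0).$$

Suppose that $Z_m\in\mathcal R$. By Gronwall's inequality, $Z_n$ is within $C_2\epsilon+O(1/K_0)$ of the solution of $\dot Z=G(Z)$ from $Z_m$, evaluated at time $\tau_n-\tau_m$. The constant $C_2$ depends only on $G$, $\mathcal R$ and $T$.

Set $m_0=0$, and let $m_{j+1}$ be the first $n$ with $\tau_n\ge\tau_{m_j}+T$. For $\epsilon$ small and then $K_0$ large, induction on $j$ shows that:

- $\vartheta_t$ never leaves $\mathcal U$, so the feedback gains are bounded;
- $Z_{m_j}\in\mathcal R$ for every $j$;
- in every block $[m_j,m_{j+1}]$, the sequence $h(Z_t)$ takes a value at least $3c_*$ and a value at most $-3c_*$, and moves in steps smaller than $c_*$.

*Step 3: each block contains a burst.* Write $k_j=K_{m_j}$ and let $j\ge1$. For large $K_0$, we have $m_1\ge t_0$. The $j$th block contains an interval $[n,n']$ on which $h(Z_t)\le-c_*$ and for which $|h(Z_{n'})-h(Z_n)|\ge c_*$. Thus

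$$\|\hat\theta_{n'}-\hat\theta_n\|\ge ck_j .$$

By (10), the sum of $\alpha_t$ over this interval is at least $ck_j-C$. The sum over the whole block is at most $Ck_j$. Using (21) and $r_t\ge e^{\alpha_t}r_{t-1}$, we obtain

$$n'-n\le Ck_j,\qquad r_{n'}\ge c\,r_ne^{ck_j}. \tag{23}$$

By (3) and the Cauchy–Schwarz inequality,

$$k_{j+1}^2-k_j^2\ge\frac{\|\hat\theta_{n'}-\hat\theta_n\|^2}{n'-n}\ge ck_j .$$

Since also $k_{j+1}-k_j\le C$, it follows that $k_j\asymp j$ as $j\to\infty$.

*Step 4: conversion to real time.* By (7)–(9), $r_t\le Cr_{t-1}$, and hence $\log(r_t/r_{t-1})\le C\alpha_t$. For large $j$,

$$\log m_{j+1}\le C+\log r_{m_{j+1}}\le C\sum_{i\le j}k_i\le Cj^2 .$$

Therefore $k_j\ge c\sqrt{\log m_{j+1}}$. With Theorem 2, this proves $K_t\asymp\sqrt{\log t}$.

In particular, (23) gives $n'\le2n$ for large $j$. As $r_n\ge cn$, it also gives

$$r_{n'}/n'\ge c\exp\big(c\sqrt{\log n'}\big).$$

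The last inequality in (4) transfers this bound to $Y_{n'+1}/(n'+1)$, proving the lower bound in (20). The upper bound follows from Theorem 2. □

**Corollary 1:** Assume (N2) and $f=0$. Fix a stable $D$ and any gain $\mu>0$. The regulator (2) is a.s. mean square stable for all minimum phase plants (1), of all orders, and all initial estimates with $R(0)\ne0$, if and only if $\operatorname{Re}D(e^{i\omega})\ge0$ for all $\omega$.

*Proof* Sufficiency is Theorem 1. Necessity follows from Theorem 3(b) after rescaling the initial estimate to match the given gain. □

## VI. EXAMPLES

For white noise of variance $1$ and small mean $f$, the plants in Theorem 3(a) have

$$A(z)=1-\tfrac14z+\tfrac14z^2-\tfrac14z^3+O(f^2),\qquad B(z)=1-z+z^2+O(f^2),$$

with the corrections specified in (12). With no control, their average output power is bounded. It is also bounded under the SG regulator if the mean is removed from the noise, or estimated as in [1]. If the mean is ignored, the averaged adaptation is close to the oscillator (18), and (20) holds under the conditions of Theorem 3. The proof shows that the $j$th block of bursts occurs at time $\exp(\Theta(j^2))$ and raises the average power to $\exp(\Theta(j))$. A simulation of moderate length would therefore be unlikely to reveal the instability.

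For zero-mean coloured noise, consider

$$D(z)=1-\tfrac43\rho z+\tfrac23\rho z^2,\qquad 0<\rho<\tfrac32 .$$

This polynomial is stable, and

$$\operatorname{Re}D(e^{i\omega})=1-\rho+\tfrac43\rho\big(\cos\omega-\tfrac12\big)^2 .$$

For $\rho\le1$, the regulator stabilizes every minimum phase plant. This includes $\rho=1$, where strict positive realness fails. For every $\rho>1$ in the range, Theorem 3 provides an open set of stable plants that it can destabilize.

## VII. CONCLUSIONS

For scalar minimum phase plants with unit delay and zero-mean noise, positive realness of the noise polynomial is the exact condition under which the SG regulator is always stable. Even for white noise, the guarantee fails for arbitrarily small unmodelled means. In both kinds of counterexample, the average power attains the largest order of growth compatible with bounded feedback gains.

The destabilized plants depend on the noise model and have zeros near the unit circle. Instability is proved with high probability from an open set of initial estimates when the gain is small relative to their norm. Whether some plant is destabilized almost surely from every initial estimate remains open, as does the extension to longer delays.
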